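\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Bern}{Bernoulli}
\DeclareMathOperator{\spn}{span}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\better}{\succeq}
\newcommand{\minerr}[2]{\mathsf{e}_{#1}(#2)}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Fish}{\mathcal{F}}
\newcommand{\tail}[2]{\mathsf{W}^{>#1}(#2)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{On Simulating Low-Degree Polynomial Sketches by Truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

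\begin{document}

\maketitle

\begin{abstract}
We consider sketches made of $k$ polynomials of a fixed degree $d$ over $\bbF_2$, and compare them with truncation, which keeps a subset of the input coordinates. We show that distinguishing two coin biases in $[1/4,3/4]$ at distance $\eta$ requires $k=\Omega(\eta^{-2}/\log^{d-1}(1/\eta))$, even if the polynomials are chosen adaptively. Thus truncation is optimal up to the logarithmic factor. On $n$ uniform bits, predicting majority with constant advantage likewise requires $k=\Omega(n/\log^{d-1}n)$. The Razborov--Smolensky method gives only $\Omega(1/\eta)$ and $\Omega(\sqrt n)$ for these problems. For uniform inputs and any fixed additive error, we also show that a non-adaptive sketch can be simulated from $\tilde O(k^2)$ coordinates for all unate functions at once, and from $\tilde O(k)$ coordinates for all threshold functions at once.

The proofs rest on two structure theorems that are nearly linear in $k$. First, the uniform distribution on the common zeros of $k$ polynomials of degree $d$ agrees, to within $\delta$ in every Fourier coefficient, with a mixture of affine subspaces of codimension $O(k\log^{d-1}(k/\delta))$. Second, resampling a fixed set of $O(k\log^{d-1}(k/\delta))$ coordinates of a uniform input refreshes the values of all $k$ polynomials, up to $\delta$ bits of information. The second bound is tight up to a factor depending on $d$.
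\end{abstract}

\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

A sketch replaces a long binary vector by a few measurements, from which some decision must later be made. The least sophisticated sketch is \emph{truncation}, which keeps some coordinates and discards the others. Cung, Girish and Telatar~\cite{CGT26} recently proved that truncation is exactly optimal among $\bbF_2$-linear sketches for two tasks: testing between correlations of opposite signs, as conjectured in~\cite{GCT26}, and evaluating a unate function at a uniform input. Lower bounds for truncation are usually easy, and their result transfers such bounds to every linear sketch. They ask how large an overhead makes up for a restriction such as linearity, and when nonlinear encoders are really needed.

Some restriction on the encoder is unavoidable in such a comparison. An arbitrary encoder that sees the whole input can output the answer in one bit. The natural class after parities is that of low-degree polynomials over $\bbF_2$. Already a quadratic measurement can depend on every coordinate, and two of them determine the Hamming weight modulo $4$. This leads to our question:
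\begin{quote}
\emph{How many coordinates of the input are $k$ low-degree polynomials worth?}
\end{quote}
For fixed degree, we show that the answer is $k$, up to logarithmic factors, when the task is to test a bias bounded away from $0$ and $1$, or to evaluate a threshold function at a uniform input. For arbitrary unate functions and non-adaptive sketches, it is at most about $k^2$.

The proofs in~\cite{CGT26} begin with Gaussian elimination, which gives two facts about a linear sketch of rank $k$. Its fibres are affine subspaces of codimension $k$. It also has an \emph{information set}: a set of $k$ coordinates such that the sketch of a uniform input is independent of all the remaining coordinates. We prove approximate versions of both facts for polynomial sketches, with only a polylogarithmic loss in size.

The standard way to analyze $k$ polynomials of degree $d$ is to view any function of them as one polynomial of degree $kd$. The Razborov--Smolensky method~\cite{Raz87,Smo93} then shows that approximating majority needs $k=\Omega(\sqrt n/d)$, and that detecting a bias $\eta$ needs $k=\Omega(1/(d\eta))$; see~\cite{LSSTV19,CHLT19} for the latter, known as the coin problem. These degree bounds are tight, so this route cannot close the quadratic gap to truncation. For $d=1$ the gap is closed, even for adaptive sketches, by an inequality of Blais, Tan and Wan~\cite{BTW15}, which extends one of O'Donnell and Servedio~\cite{OS07}. We know of no earlier bound beyond the square root for these problems, even for $d=2$.

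Compression by weak encoders has also been studied in circuit complexity~\cite{DI06,CS12}. Oliveira and Santhanam~\cite{OlS15} proved a nearly linear lower bound for compressing majority with $\mathsf{AC}^0[p]$ circuits. Their encoders are stronger than ours, but majority must be computed exactly. Average-case bounds follow for functions, such as the weight modulo $3$, that have exponentially small correlation with low-degree polynomials~\cite{VW08}. This does not apply to balanced unate functions, which always correlate noticeably with some coordinate. In another direction, \cite{KMSY18,HLY19} turn arbitrary encoders into linear ones when the input is split into additive shares held by different parties. Our encoder sees the whole input.

The closest structural result is due to Chattopadhyay, Hatami, Hosseini, Lovett and Zuckerman~\cite{CHHLZ20}. They showed that the value of a \emph{single} low-degree polynomial is nearly refreshed by resampling a small set of variables, and used this to bound its correlation with resilient functions. We need to refresh the joint value of $k$ polynomials using about $k$ variables. The usual tool for many polynomials is regularization~\cite{GT09,KL08}, but even for quadratics it can introduce order $k^2$ linear forms. We do not use it.

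\subsection{Results}\label{sec:results}

In this summary $d$ is fixed, implied constants may depend on it, and $\tilde O$ hides powers of $\log k$. An \emph{adaptive} sketch chooses each polynomial after seeing the earlier answers.

\begin{itemize}[leftmargin=2.2em,topsep=2pt,itemsep=3pt]
\item[(i)] \textbf{Correlation testing.} Consider $n$ independent bits with a common bias in $[1/4,3/4]$. An adaptive degree-$d$ sketch of size $k$ has no more Fisher information about the bias than $O(k\log^{d-1}n)$ coordinates have. However large $n$ is, it separates two such biases at distance $\eta$ with constant advantage only if $k=\Omega(\eta^{-2}/\log^{d-1}(1/\eta))$ (Theorem~\ref{thm:coin}). The main step is Theorem~\ref{thm:mixture}: every fibre of the sketch is close, in each Fourier coefficient, to a mixture of affine subspaces of nearly linear codimension.

\item[(ii)] \textbf{Evaluating unate functions.} Every non-adaptive degree-$d$ sketch has an information set of size $O(k\log^{d-1}(k/\delta))$ that leaks at most $\delta$ bits (Theorem~\ref{thm:infoset}), and this order is optimal. Consequently, for uniform inputs and fixed $\varepsilon>0$, one set of $\tilde O(k^2)$ coordinates Blackwell-dominates the sketch up to error $\varepsilon$, for every unate function. For functions whose Fourier weight above degree $D$ is at most $\varepsilon/2$, unate or not, $\tilde O(kD)$ coordinates suffice (Theorem~\ref{thm:unate}).

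\item[(iii)] \textbf{Adaptive sketches and noise-stable functions.} For uniform inputs and any fixed additive error, truncation to $O(k\log^{d-1}n)$ coordinates matches an adaptive degree-$d$ sketch on all functions concentrated on bounded Fourier degrees (Theorem~\ref{thm:adaptive}). This covers all weighted threshold functions.

\item[(iv)] \textbf{Lower bounds for majority and connectivity.} Predicting the majority of $n$ uniform bits with constant advantage takes $\Omega(n/\log^{d-1}n)$ adaptive measurements of degree $d$. It still takes $n^{1-o(1)}$ when $d$ grows as $o(\log n)$. The exponential gap between linear and arbitrary encoders in the connectivity problem of~\cite{CGT26} persists for non-adaptive sketches of any fixed degree (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Technical overview}\label{sec:overview}

We use low degree mainly through one observation. On a coset of a fixed $t$-dimensional subspace, the $2^t$ values of a degree-$d$ polynomial are determined by only $O(t^{d-1})$ bits. Averaging over such a coset reduces errors exponentially in $t$, while the cost grows polynomially in $t$. The observation underlies the approximation of a biased polynomial by its derivatives in~\cite{BV10,KL08}. We apply it to all $k$ polynomials together, in two ways.

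To decompose a fibre $A$, we draw two independent points of $A$, let $v$ be their sum, replace $A$ by $A\cap(A+v)$, and repeat. This is a finite version of the construction of cube measures by Host and Kra~\cite{HK05}. The uniform distributions on these sets form a martingale. Along it, each character \emph{polarizes}: it soon becomes either exactly balanced or exactly constant, as it would be on an affine subspace. We track this with a Bhattacharyya parameter that is squared at each step, as in the analysis of polar codes~\cite{Ari09,AT09}. For a general set, the logarithm of the density could double at every step. For a low-degree fibre it is only $O(kt^{d-1})$ in absolute value after $t$ steps. The consequences for adaptive sketches then follow from second-moment computations on subspaces, modelled on the revealment inequality of Schramm and Steif~\cite{SS10}.

To find an information set, we first show that few coordinates can be predicted from the sketch, even with a tiny advantage. Pairwise independent decoding, in the style of Goldreich and Levin~\cite{GL89}, recovers all such coordinates from the values of the sketch on one small coset, and these values have low entropy. We then choose a set that maximizes the entropy it refreshes, minus a small price per coordinate. Every coordinate of the maximizer is slightly predictable, so the maximizer is small.

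\subsection{Open problems and future directions}\label{sec:future}

For general unate functions our bound is nearly quadratic. We do not know whether $\tilde O(k)$ coordinates always suffice, as they do for $d=1$. Recursive majority against quadratic sketches is a concrete test case.

The logarithmic factor is necessary for information sets, but we have no such example for Fisher information. Is the Fisher information at bias $1/2$ always $O(d^2k)$? Our method gives nothing once $d$ exceeds a constant multiple of $\log n$. For unate functions in general this limitation is inherent (see the end of Section~\ref{sec:lower}), but for majority it may not be.

Finally, both structure theorems use the fact that translating the input preserves degree. It would be interesting to treat polynomials over $\bbF_3$ of Boolean inputs, where our count of values on a coset fails.

\section{Preliminaries}\label{sec:prelims}

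Logarithms are to base $2$, and entropy $\Ent$ and mutual information $\MI$ are in bits. Unless stated otherwise, $Z$ is uniform on $\bbF_2^n$. For $I\subseteq[n]$, we write $Z_I$ for the truncation of $Z$ to $I$, and $I^c=[n]\setminus I$. The average of $g$ over a nonempty set $A$ is $\bbE_A\,g$. Throughout, $k,d\ge1$ and
\[
b_d(t)\coloneqq\sum_{i=0}^{d-1}\binom ti .
\]
We have $b_d(t)\le(t+1)^{d-1}$, and $b_d(t)\le(et/d)^d$ for $t\ge d$. Also $b_d(t)\le4^d\sum_i\binom ti4^{-i}=4^d(5/4)^t$.

\begin{definition}[Polynomial sketch]
A \emph{degree-$d$ sketch of size $k$} is a map $P:\bbF_2^n\to\bbF_2^k$ whose components are polynomials of degree at most $d$. An \emph{adaptive} degree-$d$ sketch of size $k$ is a map $T:\bbF_2^n\to\bbF_2^k$ whose $j$-th bit is the value of a polynomial of degree at most $d$, chosen as an arbitrary function of the first $j-1$ bits.
\end{definition}

Each fibre of an adaptive sketch is the common zero set of $k$ polynomials of degree at most $d$. Decoders are unrestricted. Our lower bounds extend to randomized sketches by conditioning on the random choices.

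For $S\subseteq[n]$, let $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$, and let $\chi_i=\chi_{\{i\}}$. A real function $g=\sum_S\hat g(S)\chi_S$ has norms $\|g\|_2=(\bbE\,g(Z)^2)^{1/2}$ and $\|\hat g\|_1=\sum_S|\hat g(S)|$. The latter is submultiplicative. For $f:\bbF_2^n\to\{0,1\}$ we always write $F=(-1)^f$ and $\tail Df=\sum_{|S|>D}\hat F(S)^2$. The least probability of error in guessing $f(Z)$ from an observation $U$ is denoted by $\minerr fU$. It satisfies
\begin{equation}\label{eq:err}
1-2\,\minerr fU=\bbE\,\bigl|\bbE[F(Z)\mid U]\bigr|.
\end{equation}

\begin{definition}[Approximate Blackwell dominance]
For observations $U,V$ of $Z$, we say that $U\better_\varepsilon V$ \emph{for $f$} if some transition kernel, applied to $U$, produces $\tilde V$ such that the laws of $(f(Z),\tilde V)$ and $(f(Z),V)$ are within total variation distance $\varepsilon$.
\end{definition}

This implies $\minerr fU\le\minerr fV+\varepsilon$, and likewise for any loss with values in $[0,1]$. We use three standard facts. For the first, let $\partial_vQ(z)=Q(z+v)+Q(z)$. Given directions $v_1,\dots,v_t$ and $S\subseteq[t]$, let $\partial_S=\prod_{j\in S}\partial_{v_j}$ and $v_S=\sum_{j\in S}v_j$.

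\begin{fact}[Polynomials on a coset]\label{fact:coset}
If $Q$ has degree at most $d$, then $\partial_SQ$ has degree at most $d-|S|$, and it vanishes for $|S|>d$. Moreover,
\[
Q(z+v_S)=\sum_{S'\subseteq S}\partial_{S'}Q(z)\qquad\text{and}\qquad\partial_SQ(z)=\sum_{S'\subseteq S}Q(z+v_{S'}).
\]
In particular, given the directions, the $b_d(t)$ bits $(\partial_SQ(z))_{|S|<d}$ determine $Q(z+v_S)$ for all $S$.
\end{fact}

\begin{fact}[Density of zero sets]\label{fact:density}
If the degrees of $Q_1,\dots,Q_r$ sum to at most $K$, then their common zero set in $\bbF_2^n$ is either empty or has at least $2^{n-K}$ points.
\end{fact}

This is the minimum distance of the Reed--Muller code, applied to $\prod_i(1+Q_i)$. Recall that $f$ is \emph{unate} if it becomes monotone after some fixed set of its inputs is negated.

\begin{fact}[See {\cite[Chapters 2, 5 and 9]{ODo14}}]\label{fact:fourier}
\leavevmode
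\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(a)] The influence $\sum_{S\ni i}\hat F(S)^2$ is the probability that flipping $Z_i$ changes $f(Z)$. If $f$ is unate, it equals $|\hat F(\{i\})|$.
\item[(b)] Every weighted threshold function has $\tail Df=O(1/\sqrt D)$, with an absolute constant.
\item[(c)] If $g$ has Fourier degree at most $D$, then $\bbE\,g(Z)^4\le9^D\|g\|_2^4$.
\end{itemize}
\end{fact}

\section{Correlation testing}\label{sec:coin}

In the model of~\cite{GCT26,CGT26}, the data are a uniform vector $X$ and the vector $Y=X+Z$, where $Z\sim\Bern(p)^{\otimes n}$ is independent of $X$. The goal is to test the correlation $1-2p$. When $X$ and $Y$ are held by different parties, arbitrary protocols need $\Omega(\eta^{-2})$ bits to detect a correlation $\eta$~\cite{HLPS19}. We allow polynomials that mix $X$ and $Y$, so this communication bound does not apply. Revealing $X$ can only help the tester, and it turns a degree-$d$ sketch of $(X,Y)$ into a degree-$d$ sketch of $Z$. It therefore suffices to study sketches of $Z$.

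Let $\Fish_T(p)$ be the Fisher information about $p$ in $T(Z)$. Truncation to $r$ coordinates has Fisher information $r/(p(1-p))$.

\begin{theorem}[Testing a bias]\label{thm:coin}
Let $T$ be an adaptive degree-$d$ sketch of size $k$ on $\bbF_2^n$, and let $K_n=dk\,b_d(\lceil2\log n\rceil)$.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(i)] For every $p\in(0,1)$, we have $\Fish_T(p)\le9K_n/\min\{p,1-p\}^2$.
\item[(ii)] Let $p_0,p_1\in[1/4,3/4]$ and $\eta=|p_0-p_1|>0$. The total variation distance between the laws of $T(Z)$ under $Z\sim\Bern(p_0)^{\otimes n}$ and $Z\sim\Bern(p_1)^{\otimes n}$ is at most
\[
C_d\,\eta\sqrt{k\log^{d-1}(1/\eta)},
\]
where $C_d$ depends only on $d$.
\end{itemize}
\end{theorem}

Truncation solves the problem in (ii) with $O(\eta^{-2})$ coordinates, so it is optimal up to a factor $O_d(\log^{d-1}(1/\eta))$. We deduce the theorem from the following description of a single fibre. It needs no assumption on the rank or independence of the polynomials.

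\begin{theorem}[Fibres look like mixtures of subspaces]\label{thm:mixture}
Let $A\subseteq\bbF_2^n$ be the nonempty common zero set of $k$ polynomials of degree at most $d$. Let $t\ge1$ be an integer and $K=dk\,b_d(t)$. There is a random affine subspace $W$, always of codimension at most $K$, such that for every $g:\bbF_2^n\to\bbR$,
\[
\bigl|\bbE_A\,g-\bbE[\bbE_W\,g]\bigr|\le3K2^{-t}\,\|\hat g\|_1.
\]
\end{theorem}

For $\delta\le1/2$, a suitable $t=O(d+\log(k/\delta))$ makes $3K2^{-t}\le\delta$. The codimension is then $O_d(k\log^{d-1}(k/\delta))$.

We construct $W$ as follows. Put $A_0=A$. Given $A_j$, draw $x,x'$ independently and uniformly from $A_j$, and set
\[
v_{j+1}=x+x',\qquad A_{j+1}=A_j\cap(A_j+v_{j+1}).
\]
This set contains $x$, so it is nonempty. Only $v_{j+1}$ is remembered, and fresh points are drawn at the next step. Finally, $W$ is the affine hull of $A_t$. The first lemma shows that the process preserves averages and keeps the sets dense.

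\begin{lemma}[Refinement]\label{lem:refine}
Given $v_1,\dots,v_{j+1}$, the point $x$ drawn at step $j+1$ is uniform on $A_{j+1}$. Hence $\bbE[\bbE_{A_t}\,g]=\bbE_A\,g$ for every $g$. The set $A_t$ is invariant under translation by each of $v_1,\dots,v_t$, and it is the common zero set of polynomials whose degrees sum to at most $K$.
\end{lemma}
\begin{proof}
The pairs in $A_j\times A_j$ with sum $v$ are exactly the pairs $(x,x+v)$ with $x\in A_j\cap(A_j+v)$. They are equally likely, which proves the first claim. Averaging $g(x)$ gives $\bbE[\bbE_{A_{j+1}}g\mid v_1,\dots,v_j]=\bbE_{A_j}g$, and the second claim follows.

By induction, $A_t=\{z:z+\spn(v_1,\dots,v_t)\subseteq A\}$, which gives the invariance. By Fact~\ref{fact:coset}, this is the common zero set of the $\partial_SQ$, where $Q$ ranges over the $k$ given polynomials and $S\subseteq[t]$. Those with $|S|\ge d$ are constants, and they are zero because $A_t$ is nonempty. There remain $k\,b_d(t)$ polynomials, each of degree at most $d$.
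\end{proof}

Call a character \emph{balanced} on a set if its average there is zero. On an affine subspace, every character is constant or balanced. The second lemma shows that each character very likely behaves this way on $A_t$.

\begin{lemma}[Polarization]\label{lem:polar}
Fix a character $\chi$. With probability at least $1-3K2^{-t}$, either $\chi$ is constant on $A_t$, or $\chi(v_j)=-1$ for some $j\le t$.
\end{lemma}
\begin{proof}
Let $q_j$ be the fraction of $A_j$ on which $\chi=1$, and define
\[
B_j=2\sqrt{q_j(1-q_j)}\;\indic\{\chi(v_1)=\dots=\chi(v_j)=1\}\in[0,1].
\]
We must bound $\Pr\{B_t>0\}$. Condition on $v_1,\dots,v_j$, and let $E$ be the event $\chi(v_{j+1})=1$. By Lemma~\ref{lem:refine},
\[
\bbE[q_{j+1}\indic_E]=\Pr\{\chi(x)=\chi(x')=1\}=q_j^2,
\]
and similarly $\bbE[(1-q_{j+1})\indic_E]=(1-q_j)^2$. The Cauchy--Schwarz inequality therefore gives $\bbE[\sqrt{q_{j+1}(1-q_{j+1})}\,\indic_E]\le q_j(1-q_j)$. In other words,
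\begin{equation}\label{eq:square}
\bbE[B_{j+1}\mid v_1,\dots,v_j]\le B_j^2/2.
\end{equation}
Since $B_j\le1$, this implies $\bbE\,B_j\le2^{-j}$. By Jensen's inequality it also implies $\bbE\,B_{j+1}^{\alpha}\le\bbE\,B_j^{2\alpha}$ for $0<\alpha\le1$.

Let $r=\lceil\log K\rceil$. If $r>t$, then $3K2^{-t}>1$ and there is nothing to prove. Otherwise, applying the last inequality $r$ times yields
\begin{equation}\label{eq:smallmoment}
\bbE\,B_t^{\,2^{-r}}\le\bbE\,B_{t-r}\le2^{r-t}\le2K2^{-t}.
\end{equation}
Suppose that $B_t>0$. Then both sets $A_t\cap\{\chi=\pm1\}$ are nonempty. Each is a common zero set of polynomials whose degrees sum to at most $K+1$. Fact~\ref{fact:density} gives $\min\{q_t,1-q_t\}\ge2^{-K-1}$, so $B_t^2\ge2^{-K}$ and $B_t^{\,2^{-r}}\ge2^{-1/2}$. Together with \eqref{eq:smallmoment}, this gives $\Pr\{B_t>0\}\le2\sqrt2\,K2^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
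By Lemma~\ref{lem:refine} and Fact~\ref{fact:density}, we have $|W|\ge|A_t|\ge2^{n-K}$. By linearity, it is enough to prove the estimate for a character $\chi$.

If $\chi$ is constant on $A_t$, it takes the same constant value on the affine hull $W$. Otherwise it is balanced on $W$, so $|\bbE_{A_t}\chi-\bbE_W\chi|\le1$. If in addition $\chi(v_j)=-1$ for some $j$, then $\chi$ is also balanced on $A_t$, because $A_t+v_j=A_t$. Thus the two averages agree on the event of Lemma~\ref{lem:polar}, and differ by at most $1$ outside it. Since $\bbE[\bbE_{A_t}\chi]=\bbE_A\chi$, the theorem follows.
\end{proof}

We apply Theorem~\ref{thm:mixture} to an adaptive sketch one fibre at a time. Draw a uniform $Z$. Then draw the subspace $W$ attached to the fibre of $T$ that contains $Z$, using fresh randomness. Finally, draw $\tilde Z$ uniformly from $W$. Writing $T$ for $T(Z)$ and $\gamma=3K2^{-t}$, we have
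\begin{equation}\label{eq:proxy}
\bigl|\bbE[g(Z)\mid T]-\bbE[g(\tilde Z)\mid T]\bigr|\le\gamma\|\hat g\|_1\qquad\text{for every }g.
\end{equation}
Let $R_D(W)$ be the union of all sets $S$ with $|S|\le2D$ for which $\chi_S$ is constant on $W$. Viewed as vectors over $\bbF_2$, these sets span a space of dimension at most $K$. A basis chosen from among them has the same union. Hence
\begin{equation}\label{eq:revealed}
|R_D(W)|\le2DK,\qquad\text{and}\qquad\bbE_W\chi_S=0\ \text{ if }|S|\le2D\text{ and }S\not\subseteq R_D(W).
\end{equation}
For low-degree statistics, $R_D(W)$ plays the role of the set of coordinates that the sketch has read.

\begin{proof}[Proof of Theorem~\ref{thm:coin}]
\textbf{Part (i) for $p=1/2$.} Let $w=\sum_i\chi_i$. The score at $p=1/2$ is $-2w(Z)$, so $\Fish_T(1/2)=4\|\bbE[w(Z)\mid T]\|_2^2$. Take $t=\lceil2\log n\rceil$, so that $K=K_n$. We claim that
\begin{equation}\label{eq:levelone}
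\|\bbE[w(Z)\mid T]\|_2\le3\sqrt K.
\end{equation}
This is trivial if $n\le9K$, so assume that $n>9K$. Then $\gamma n^2\le3K$ and $\gamma n\le1/3$.

Let $R=R_1(W)$ and $w_R=\sum_{i\in R}\chi_i$. By \eqref{eq:revealed}, each $\chi_i$ with $i\notin R$ has mean zero on $W$, and is orthogonal there to every other $\chi_{i'}$. Therefore
\[
\bbE_W\,w^2=n-|R|+\bbE_W\,w_R^2\ge n-2K+(\bbE_W\,w)^2.
\]
On the other hand, \eqref{eq:proxy} gives $\bbE\,w(\tilde Z)^2\le n+\gamma n^2\le n+3K$. It follows that $\bbE(\bbE_W\,w)^2\le5K$. Using \eqref{eq:proxy} once more, together with Jensen's inequality, we get $\|\bbE[w(Z)\mid T]\|_2\le\sqrt{5K}+\gamma n$. This proves \eqref{eq:levelone}.

\textbf{Part (i) for general $p$.} Negating the input preserves degree, so let $p<1/2$. For $p'$ near $p$, a $\Bern(p')$ bit can be written as $M_iU_i$, with independent $M_i\sim\Bern(2p)$ and $U_i\sim\Bern(p'/(2p))$. The law of the mask $M$ does not depend on $p'$, and revealing it cannot decrease the Fisher information. Given $M$, the sketch is an adaptive degree-$d$ sketch of $U$, and $U$ is uniform at $p'=p$. Thus $\Fish_T(p)\le36K_n/(2p)^2$.

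\textbf{Part (ii).} Fix $k,d,p_0,p_1$. Let $\Delta(n)$ be the largest total variation distance achieved by a sketch of $n$ bits. This is non-decreasing in $n$. Let $a(p)$ be the acceptance probability of a test based on such a sketch. By Cauchy--Schwarz and part (i),
\[
|a'(p)|\le\tfrac12\sqrt{\Fish_T(p)}\le12\sqrt{K_n}\qquad\text{for }p\in[1/8,7/8].
\]
As $a$ takes values in $[0,1]$, we obtain
\begin{equation}\label{eq:lipschitz}
|a(p')-a(p)|\le12\sqrt{K_n}\,|p'-p|\qquad\text{for }p\in[1/4,3/4]\text{ and all }p'\in[0,1].
\end{equation}
In particular, $\Delta(n)\le12\eta\sqrt{K_n}$.

To remove the dependence on $n$, take a test on $4n$ bits with acceptance probability $a$. Given only $n$ bits, run it on $4n$ bits sampled from these with replacement. Once the sampled positions are fixed, this is a test based on an adaptive degree-$d$ sketch of size $k$ of the $n$ bits. Its overall acceptance probability is $\bbE\,a(\hat p)$, where $\hat p$ is the empirical mean of the $n$ bits. Since $\bbE|\hat p-p|\le1/(2\sqrt n)$, applying \eqref{eq:lipschitz} at $p_0$ and at $p_1$ shows that
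\[
\Delta(4n)\le\Delta(n)+12\sqrt{K_{4n}/n}.
\]
Let $j_0=\lceil\log(1/\eta)\rceil$, and note that $K_{4^j}\le dk(4j+1)^{d-1}$. For every $n$ we now have
\[
\Delta(n)\le12\eta\sqrt{dk(4j_0+1)^{d-1}}+12\sum_{j\ge j_0}2^{-j}\sqrt{dk(4j+5)^{d-1}}.
\]
The right-hand side is $O_d\bigl(\eta\sqrt{k\log^{d-1}(1/\eta)}\bigr)$.
\end{proof}

Inequality \eqref{eq:levelone} extends the inequalities of~\cite{OS07,BTW15} to polynomial queries. If a unate function is determined by $T$, then negating inputs and using Fact~\ref{fact:fourier}(a) shows that its total influence is at most $3\sqrt{K_n}$.

\section{Evaluating unate Boolean functions from polynomial sketches}\label{sec:unate}

We return to a uniform $Z$, and take the hypothesis to be the value $f(Z)$. Sketches in this section are non-adaptive, and none of the bounds depends on $n$. For $0<\delta\le1/2$, put
\[
s(k,d,\delta)\coloneqq2k\,b_d\bigl(4d+14+2\lceil\log(k/\delta)\rceil\bigr)=O_d\bigl(k\log^{d-1}(k/\delta)\bigr).
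\]

\begin{theorem}[Simulation by truncation]\label{thm:unate}
Let $P$ be a degree-$d$ sketch of size $k$, let $Z$ be uniform, let $0<\varepsilon<1$, and put $s=s(k,d,\varepsilon^2/2)$.
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(i)] There is a set $J$ with $|J|\le s\lceil s/\varepsilon^2\rceil$ such that $Z_J\better_\varepsilon P(Z)$ for every unate $f$.
\item[(ii)] For each $D\ge1$, there is a set $J$ with $|J|\le s\lceil2D/\varepsilon\rceil$ such that $Z_J\better_\varepsilon P(Z)$ for every Boolean $f$ with $\tail Df\le\varepsilon/2$.
\end{itemize}
In both cases, neither the set nor the kernel depends on $f$.
\end{theorem}

By Fact~\ref{fact:fourier}(b), part (ii) covers all weighted threshold functions with $|J|=O(s/\varepsilon^3)$. The proof uses the following substitute for Gaussian elimination. We allow a set $G$ of coordinates that are already known, so that the statement can be iterated.

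\begin{theorem}[Information sets]\label{thm:infoset}
Let $P$ be a degree-$d$ sketch of size $k$, let $Z$ be uniform, let $G\subseteq[n]$, and let $0<\delta\le1/2$. There is a set $I\subseteq G^c$ with $|I|\le s(k,d,\delta)$ such that
\[
\MI\bigl(P(Z);Z_{I^c}\mid Z_G\bigr)\le\delta.
\]
\end{theorem}

Appendix~\ref{app:tight} shows that the size is optimal for each fixed $d\ge2$, up to a constant factor. We begin by counting the coordinates that a sketch can predict. For an arbitrary $k$-bit encoder, the number in the next lemma can be of order $k2^j$. Low degree makes it polynomial in $j$.

\begin{lemma}[Few predictable coordinates]\label{lem:predict}
Let $P$ be a degree-$d$ sketch of size $k$, let $G\subseteq[n]$, and let $j\ge0$ be an integer. For $i\notin G$, define $m_i(Z)=\bbE[\chi_i(Z)\mid P(Z),Z_G]$. At most $2k\,b_d(j+4)$ indices $i\notin G$ satisfy $\|m_i\|_2^2\ge2^{-j}$.
\end{lemma}
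\begin{proof}
Let $H$ be the set of these indices, and let $t=j+4$. Choose $V=(v_1,\dots,v_t)$ uniformly and independently of $Z$. The $2^t$ points $Z+v_S$, for $S\subseteq[t]$, are uniform and pairwise independent. Let $M=(\partial_SP(Z))_{|S|<d}$, a string of $k\,b_d(t)$ bits. By Fact~\ref{fact:coset}, the triple $(M,Z_G,V)$ determines $P(Z+v_S)$ and $(Z+v_S)_G$ for all $S$. It therefore determines
\[
\hat\chi_i=2^{-t}\sum_{S\subseteq[t]}\chi_i(v_S)\,m_i(Z+v_S).
\]
The product $\chi_i(Z)\hat\chi_i$ is the average of $\chi_im_i$ over the $2^t$ points. Its mean is $\|m_i\|_2^2$, and its variance is at most $2^{-t}\|m_i\|_2^2$. For $i\in H$, Chebyshev's inequality gives $\Pr\{\chi_i(Z)\hat\chi_i\le0\}\le1/16$. By Fano's inequality, $\Ent(Z_i\mid M,Z_G,V)\le1/2$. Hence
\[
\frac{|H|}2\le\Ent(Z_H\mid Z_G,V)-\Ent(Z_H\mid M,Z_G,V)\le\Ent(M)\le k\,b_d(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infoset}]
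For $I\subseteq G^c$, let $\phi(I)=\Ent(P(Z)\mid Z_{I^c})$. The quantity to be bounded is $\phi(G^c)-\phi(I)$. For each integer $j\ge0$, let $I_j\subseteq G^c$ maximize $\phi(I)-2^{-j}|I|$.

Removing an element $i$ from $I_j$ does not increase this objective. Therefore
\[
2^{-j}\le\phi(I_j)-\phi(I_j\setminus\{i\})=\MI\bigl(Z_i;P(Z),Z_{I_j^c}\bigr).
\]
A random sign with mean $m$ has entropy at least $1-m^2$. So the right-hand side is at most $\|m_i\|_2^2$, where $m_i$ is defined as in Lemma~\ref{lem:predict} with known set $I_j^c$. The lemma gives $|I_j|\le2k\,b_d(j+4)$.

Comparing $I_j$ with $I_{j+1}$ in the $j$-th objective gives $\phi(I_{j+1})-\phi(I_j)\le2^{-j}|I_{j+1}|$. Comparing it with $G^c$ shows that $\phi(I_j)\to\phi(G^c)$ as $j\to\infty$. Thus, for every $t$,
\[
\phi(G^c)-\phi(I_t)\le\sum_{j\ge t}2^{-j}\cdot2k\,4^d(5/4)^{j+5}\le32k\,4^d\,2^{-t/2}.
\]
The last expression is at most $\delta$ for $t=4d+10+2\lceil\log(k/\delta)\rceil$, and we take $I=I_t$.
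\end{proof}

The simulation uses many disjoint information sets. Resampling any one of them refreshes the sketch, given the earlier ones. A unate function cannot be sensitive to most of them.

\begin{proof}[Proof of Theorem~\ref{thm:unate}]
Let $r\ge1$ be an integer to be chosen, and put $J_0=\varnothing$. For $j=1,\dots,r$, let $I_j$ be the set given by Theorem~\ref{thm:infoset} with $G=J_{j-1}$ and $\delta=\varepsilon^2/2$, and put $J_j=J_{j-1}\cup I_j$. The sets $I_j$ are disjoint, and $J=J_r$ has at most $rs$ elements. The kernel chooses $j\in[r]$ uniformly, keeps $Z_{J_{j-1}}$, fills all other coordinates with fresh uniform bits, and applies $P$.

Fix $j$. Let $Z''$ be the vector that the kernel builds, and let $Z'$ be obtained from $Z$ by resampling only the coordinates in $I_j$. Given $Z$, the laws of $P(Z')$ and $P(Z'')$ are the conditional laws of the sketch given $Z_{I_j^c}$ and given $Z_{J_{j-1}}$, respectively. Their expected relative entropy is $\MI(P(Z);Z_{I_j^c}\mid Z_{J_{j-1}})\le\delta$. By Pinsker's inequality, $(f(Z),P(Z''))$ is within total variation distance $\sqrt{\delta/2}=\varepsilon/2$ of $(f(Z),P(Z'))$.

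Next, $(f(Z'),P(Z'))$ has the same law as $(f(Z),P(Z))$. It differs from $(f(Z),P(Z'))$ with probability
\[
\Pr\{f(Z)\ne f(Z')\}=\frac12\sum_{S:\,S\cap I_j\ne\varnothing}\hat F(S)^2.
\]
A set $S$ meets at most $|S\cap J|$ of the $I_j$. Averaging over $j$, the error of the kernel is therefore at most
\begin{equation}\label{eq:kernel}
\frac\varepsilon2+\frac12\sum_S\hat F(S)^2\min\Bigl\{1,\frac{|S\cap J|}r\Bigr\}.
\end{equation}

If $f$ is unate, then Fact~\ref{fact:fourier}(a), Cauchy--Schwarz and Parseval's identity give
\[
\sum_S\hat F(S)^2|S\cap J|=\sum_{i\in J}|\hat F(\{i\})|\le\sqrt{rs}.
\]
Taking $r=\lceil s/\varepsilon^2\rceil$ proves (i). For (ii), the sum in \eqref{eq:kernel} is at most $D/r+\tail Df$, and we take $r=\lceil2D/\varepsilon\rceil$.
\end{proof}

Lemma~\ref{lem:predict} also compares polynomial sketches with linear ones. The next statement is useful whenever $f$ is close to a function with few Fourier coefficients, whatever their degrees.

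\begin{proposition}[Replacing polynomials by parities]\label{prop:linear}
Let $P$ be a degree-$d$ sketch of size $k$, let $Z$ be uniform, and let $j\ge0$ be an integer. There is a binary matrix $L$ of rank at most $2k\,b_d(j+4)$ such that, for every Boolean $f$ and every real $g$,
\[
\minerr f{LZ}\le\minerr f{P(Z)}+\tfrac12\|F-g\|_2+\tfrac12\,2^{-j/2}\|\hat g\|_1.
\]
\end{proposition}
\begin{proof}
Let the rows of $L$ be a maximal linearly independent family of sets $S$ with $\|\bbE[\chi_S(Z)\mid P(Z)]\|_2^2\ge2^{-j}$. An invertible linear change of variables turns these parities into coordinates, and preserves both the degree and the uniform distribution. So Lemma~\ref{lem:predict}, with $G=\varnothing$, bounds the rank.

Let $\Pi$ denote conditional expectation given $LZ$, and write $F=\Pi F+(1-\Pi)(F-g)+(1-\Pi)g$. The last term contains only characters outside the row space of $L$. For each of these, $\|\bbE[\chi_S(Z)\mid P(Z)]\|_2<2^{-j/2}$. Now condition on $P(Z)$, apply the triangle inequality, and use \eqref{eq:err}.
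\end{proof}

If $f$ is unate, then by~\cite[Theorem~2]{CGT26} the linear sketch $LZ$ can in turn be replaced by a truncation of the same size, with no increase in error.

\section{Evaluating noise-stable functions from adaptive sketches}\label{sec:adaptive}

An adaptive sketch need not have a small information set, since it can read an address and then the addressed bit. For functions concentrated on low degrees, Theorem~\ref{thm:mixture} shows that truncation nevertheless remains competitive.

\begin{theorem}[Truncation against adaptive sketches]\label{thm:adaptive}
Let $T$ be an adaptive degree-$d$ sketch of size $k$, let $Z$ be uniform on $\bbF_2^n$, let $D\ge1$ be an integer, and let $0<\varepsilon<1$. Put
\[
t=\bigl\lceil\log\bigl(6nD(n+1)^{2D}/\varepsilon^2\bigr)\bigr\rceil\qquad\text{and}\qquad K=dk\,b_d(t).
\]
There is a set $J$ with $|J|\le2D^410^DK/\varepsilon^4$ such that, for every Boolean $f$,
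\[
\minerr f{Z_J}\le\minerr f{T(Z)}+\varepsilon+\tfrac12\sqrt{\tail Df}.
\]
\end{theorem}
\begin{proof}
If $K\ge n$, take $J=[n]$. Otherwise put
\[
N=(n+1)^D,\qquad\kappa=\varepsilon^2/D,\qquad\theta=\kappa^2/(10^DD).
\]
Use the random variables $W$ and $\tilde Z$ of \eqref{eq:proxy}. Our choice of $t$ gives $\gamma\le\kappa/(2N^2)$. Let $R=R_D(W)$, and define
\[
J=\{i:\Pr\{i\in R\}\ge\theta\}.
\]
By \eqref{eq:revealed}, $|J|\le2DK/\theta$, which is the claimed bound.

\textbf{One level at a time.} Fix $\ell\in[D]$. Let $g_\ell$ be the part of the Fourier expansion of $F$ on the sets $S$ with $|S|\le D$ and $|S\setminus J|=\ell$. Write
\[
g_\ell=\sum_{U\subseteq J^c,\ |U|=\ell}\chi_U\,c_U,
\]
where each $c_U$ depends only on the coordinates in $J$. Then $\|g_\ell\|_2^2=\sum_U\|c_U\|_2^2$. We will use that every $g$ of Fourier degree at most $D$ has $\|\hat g\|_1\le\sqrt N\|g\|_2$.

Suppose that $U\cap R=\varnothing$. By \eqref{eq:revealed}, the term $\chi_Uc_U$ has mean zero on $W$. It is also orthogonal on $W$ to every other term $\chi_{U'}c_{U'}$. Indeed, $U$ and $U'$ have the same size, so some $i\in U$ lies outside $U'$. Every character in the product of the two terms contains this $i\notin R$, and has degree at most $2D$. It follows that
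\[
\bbE_W\,g_\ell^2\ge\sum_{U:\,U\cap R=\varnothing}\bbE_W\,c_U^2+(\bbE_W\,g_\ell)^2.
\]
Taking expectations and rearranging, we get
\begin{equation}\label{eq:twoterms}
\bbE(\bbE_W\,g_\ell)^2\le\bbE\Bigl[g_\ell(\tilde Z)^2-\sum_Uc_U(\tilde Z)^2\Bigr]+\sum_U\bbE\bigl[c_U(\tilde Z)^2\,\indic\{U\cap R\ne\varnothing\}\bigr].
\end{equation}

The first expectation on the right would be zero with $Z$ in place of $\tilde Z$. By \eqref{eq:proxy}, it is at most $2\gamma N\|g_\ell\|_2^2\le(\kappa/2)\|g_\ell\|_2^2$. For the remaining sum, Fact~\ref{fact:fourier}(c) and \eqref{eq:proxy} give
\[
\bbE\,c_U(\tilde Z)^4\le(9^D+\gamma N^2)\|c_U\|_2^4\le10^D\|c_U\|_2^4.
\]
Also $\Pr\{U\cap R\ne\varnothing\}\le D\theta$, because $U\subseteq J^c$. By Cauchy--Schwarz, the sum is at most $\sqrt{10^DD\theta}\,\|g_\ell\|_2^2=\kappa\|g_\ell\|_2^2$. Substituting in \eqref{eq:twoterms} and using \eqref{eq:proxy} again, we conclude that
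\begin{equation}\label{eq:level}
\bbE\,\bigl|\bbE[g_\ell(Z)\mid T]\bigr|\le\bigl(\sqrt{3\kappa/2}+\gamma\sqrt N\bigr)\|g_\ell\|_2\le2\sqrt\kappa\,\|g_\ell\|_2.
\end{equation}

\textbf{Summing the levels.} We have $F=\bbE[F\mid Z_J]+\sum_\ell g_\ell+h$, where $\|h\|_2^2\le\tail Df$ and $\sum_\ell\|g_\ell\|_2\le\sqrt D$. Hence \eqref{eq:level} gives
\[
\bbE\,\bigl|\bbE[F\mid T]\bigr|\le\bbE\,\bigl|\bbE[F\mid Z_J]\bigr|+2\varepsilon+\sqrt{\tail Df},
\]
and \eqref{eq:err} completes the proof.
\end{proof}

\section{Suboptimality of polynomial sketches for majority and connectivity}\label{sec:lower}

We now transfer two lower bounds from truncation to polynomial sketches. The first is for majority. The second is for the example of~\cite[Section~5]{CGT26}, where the input is a uniformly random subgraph of the complete bipartite graph with $v$ left and $2^v$ right vertices. They show that an unrestricted encoder needs only $O(v)$ bits to convey connectivity with error $1/10$, even if the receiver later adds a fixed set of edges unknown to the encoder. Our lower bound holds already when no edges are added.

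\begin{theorem}[Majority and connectivity]\label{thm:lower}
\leavevmode
\begin{itemize}[topsep=2pt,itemsep=0pt]
\item[(i)] Fix $\alpha>0$ and let $n\ge3$ be odd. Suppose that an adaptive degree-$d$ sketch of size $k$ predicts the majority of $n$ uniform bits with error at most $1/2-\alpha$. Then $k=\Omega_{d,\alpha}(n/\log^{d-1}n)$. If $d=o(\log n)$, then $k\ge n^{1-o(1)}$.
\item[(ii)] Fix $d$ and let $v$ be sufficiently large. Suppose that a non-adaptive degree-$d$ sketch of size $k$ decides, with error at most $1/10$, whether the random subgraph above is connected. Then $k=\Omega_d(2^v/v^{d-1})$.
\end{itemize}
\end{theorem}
\begin{proof}
\textbf{Majority.} By Fact~\ref{fact:fourier}(b), we can choose $D$ and $\varepsilon$, depending only on $\alpha$, so that the additive loss in Theorem~\ref{thm:adaptive} is at most $\alpha/2$. The resulting set $J$ has $1-2\,\minerr f{Z_J}\ge\alpha$. Majority is symmetric and balanced. So $\hat F(\varnothing)=0$, and at each positive degree at most a fraction $|J|/n$ of its Fourier weight lies on subsets of $J$. By \eqref{eq:err},
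\[
\alpha^2\le\|\bbE[F\mid Z_J]\|_2^2\le|J|/n.
\]
Hence $dk\,b_d(t)=\Omega_\alpha(n)$ with $t=\Theta_\alpha(\log n)$. The two claims follow from $b_d(t)\le(t+1)^{d-1}$ and $b_d(t)\le(et/d)^d$, respectively.

\textbf{Connectivity.} Let $m=v2^v$ be the number of possible edges. Let $f$ indicate connectivity, and let $f_0$ indicate that no right vertex is isolated. We use two facts from the proof of~\cite[Theorem~3]{CGT26}. First, $\Pr\{f(Z)\ne f_0(Z)\}\to0$ as $v\to\infty$. Second, for large $v$, every set $J$ of edges has
\[
\minerr f{Z_J}\ge\frac15\Bigl(1-\frac{|J|}m\Bigr);
\]
this is derived there from an inequality of Galicza and Pete.

Each edge has influence at most $2^{1-v}$ on $f_0$. The total influence of $f_0$ is thus at most $2v$, and so $\tail D{f_0}\le2v/D$. Apply Theorem~\ref{thm:unate}(ii) to $f_0$ with $\varepsilon=1/25$ and $D=100v$. We obtain a set $J$ with $|J|\le5000\,vs$ and
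\[
\minerr f{Z_J}\le\tfrac1{10}+\tfrac1{25}+o(1)\le\tfrac3{20}.
\]
Therefore $|J|\ge m/4$, which gives $s=\Omega(2^v)$. As $s=O_d(k\log^{d-1}(2k))$, the bound on $k$ follows.
\end{proof}

The connectivity example also shows that the overhead in Theorem~\ref{thm:unate}(i) must be exponential in $d$. The indicator that a given right vertex is isolated is a polynomial of degree $v$. Take four independent, uniformly random sums of these indicators. They all vanish if no right vertex is isolated, and otherwise they all vanish with probability $1/16$. Some fixed choice of the sums is thus a sketch of size $4$ and degree $v$ that decides connectivity with error at most $1/16+o(1)$. Truncation needs $\Omega(v2^v)$ coordinates to reach error $1/10$.

\appendix

\section{Appendix: Tightness of the bound on information sets}\label{app:tight}

\begin{proposition}
Let $d\ge2$, and suppose that $t=\lfloor\frac12\log(k/(8\delta))\rfloor$ is at least $d$. There is a degree-$d$ sketch $P$ of size $k$ such that every set $I$ with $\MI(P(Z);Z_{I^c})\le\delta$ has $|I|\ge\frac34k\binom t{d-1}$.
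\end{proposition}
\begin{proof}
Take variables $y_1,\dots,y_t$, and one variable $x_S$ for each $S\subseteq[t]$ of size $d-1$. Let
\[
Q(x,y)=\sum_{|S|=d-1}x_S\prod_{i\in S}y_i.
\]
For fixed $y$, this is a linear form in $x$. It is the form $x_S$ exactly when $y$ is the indicator vector of $S$. Hence $\bbE(-1)^{Q+x_S}=2^{-t}$ for uniform $x$ and $y$, and Pinsker's inequality gives $\MI(Q;x_S)\ge4^{-t}/2\ge4\delta/k$.

Let $P$ consist of $k$ copies of $Q$ on disjoint sets of variables. The coordinates of $Z$ are independent, so
\[
\MI(P(Z);Z_{I^c})\ge\sum_{i\notin I}\MI(P(Z);Z_i).
\]
If the left-hand side is at most $\delta$, then $I$ omits at most $k/4$ of the $k\binom t{d-1}$ variables of the form $x_S$.
\end{proof}

\end{document}
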